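# Model-Agnostic Next-Token Watermarks Need Stretched-Exponential Worst-Case Length under Random Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary text with $h$ bits of entropy per token can be watermarked detectably in about $h^{-2}$ tokens, even under random bit flips. We show that random deletions are far more damaging. Consider any watermark whose sampler sees only next-token distributions and never emits a token of probability zero, and whose detector sees neither the model nor the prompt. If each token is deleted independently with probability $\delta$, then on some model of entropy $h$, reliable detection takes $\exp(\Omega((\delta^4/h)^{1/9}))$ tokens. This holds for every choice of error correcting code, context window and statistical test. Our main tool is a pair of distributions on words that share a fixed prefix, disagree on the next bit, and have stretched-exponentially close laws after deletion. We complement the lower bound with upper bounds for detectors that are told block boundaries, and for deletion rates somewhat below $h$.

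## 1 Introduction

A text watermark is useful only if it survives editing. Chao, Sun, Dobriban and Hassani (2024) pursue this goal with the robust binary code (RBC) watermark. It derives a message from a sliding window, encodes it with an error correcting code, and correlates the generated bits with the codeword. Their theorems control the embedding errors in unedited text through the average entropy $h$ of the model. Their experiments show that the watermark often remains detectable after 20% of the tokens are deleted at random.

We keep their setting, in which the detector receives only the text and the key. We ask whether a better code, window or test could give a guarantee under random deletions that depends only on $h$ and needs a number of tokens polynomial in $1/h$.

Prior guarantees for such detectors need more than this. Christ and Gunn (2024) tolerate any constant deletion rate, but assume that the embedding errors behave like independent bit flips. Mazor, Morgan and Pass (2026) need either a similar assumption or a code that corrects adversarial substitutions together with random deletions. Christ et al. (2025) assume only entropy of the text, but the edit rate they tolerate shrinks polynomially with $h$. Appendix A reviews other related work.

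**Contributions.** We answer the question negatively for all samplers that see only next-token distributions and stay in the support of the model.

1. **A stretched-exponential lower bound.** For every such scheme, some model of entropy $h$ forces $\exp(\Omega((\delta^4/h)^{1/9}))$ tokens (Theorem 4.2). Thus, at a fixed deletion rate, an entropy-only guarantee for $n$ tokens must assume $\Omega(n/\log^9 n)$ bits of entropy. Without deletions, $\tilde O(\sqrt n)$ bits suffice. We also cover samplers with limited lookahead, and derive a limit on pseudorandom codes (Corollary 4.3).

2. **Going beyond trace reconstruction.** The best lower bound we can extract from earlier work is $(1/h)^{\Omega(\log\log(1/h))}$, using two strings that are hard to distinguish after deletions (OpenAI, 2026). That route cannot give more than a quasipolynomial bound (Burudgunte, Valiant and Wang, 2026). We replace the two strings by two distributions that branch at a single position (Theorem 4.1).

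3. **Complementary upper bounds.** Our lower bound persists when the detector is told the boundaries of blocks of $\Theta(1/h)$ tokens. In that setting $\exp(\tilde O(h^{-1/3}))$ tokens suffice for fixed $\delta$ (Theorem 4.4). Without boundaries, a sliding-window watermark needs only $\tilde O(h^{-2})$ tokens when $\delta\le ch/\log^2(1/h)$ (Theorem 4.5). Both results assume that every output of the model has average entropy at least $h$.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\tilde b=2b-1$ for a bit $b$. Juxtaposition of words means concatenation. The binary entropy function is $H$, and $\gamma\in(0,1/2]$ is defined by $H(\gamma)=h$, so that $\gamma=\Theta(h/\log(1/h))$ as $h\to0$. Total variation distance is denoted by $\mathrm{TV}$. The letters $c,C$ denote positive absolute constants.

## 2 Background

### 2.1 The Deletion Channel

Fix $\delta\in(0,1)$. A *trace* of a word $x$ is obtained by deleting each symbol independently with probability $\delta$. We denote its law by $\mu_x$. For a distribution $\pi$ on words, let $\mu_\pi=\sum_x\pi(x)\mu_x$.

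### 2.2 Models and Watermarking Schemes

A *model* is a distribution $p$ on $\{0,1\}^n$; it stands for a language model together with a prompt. Our lower bound applies to any larger vocabulary, since a model may use just two tokens.

Along a text $x$, let $q_i=p(1\mid x_{1:i-1})$ and $a_i=\min(q_i,1-q_i)$. We say that $p$ *has entropy at least $h$* if $\frac1n\sum_iH(q_i)\ge h$ for every $x$ in its support. By concavity, $\sum_i a_i\ge\gamma n$ for such a model. Chao et al. use the expectation of the same average, so our hard models also have entropy at least $h$ in their sense.

**Definition 2.1.** A *scheme with lookahead $w\ge1$* consists of a random key $K$, a sampler and a detector, none of which depends on the model.

- At step $i$, the sampler is shown the conditional law under $p$ of the next $w$ tokens given $X_{1:i-1}$ (fewer near the end). It picks $X_i$ using the key, private coins, and everything it has seen so far. We require $p(X_i\mid X_{1:i-1})>0$.
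- The detector receives the key and a text, and accepts or rejects.

A scheme with $w=1$ is a *next-token scheme*.

There is no restriction on distortion, key length or running time, and the scheme may depend on $n$, $h$ and $\delta$. RBC is a next-token scheme for every code and window size. So are the soft watermark of Kirchenbauer et al. (2023) and the schemes of Kuditipudi et al. (2023) and Christ and Gunn (2024).

Let $\mathrm{pow}(p)$ be the probability that the detector accepts a trace of the sampler's output. Let $\mathrm{fp}(p)$ be the probability that it accepts a trace of a text drawn from $p$ independently of the key. A scheme is *reliable at entropy $h$* if $\mathrm{pow}(p)\ge0.9$ and $\mathrm{fp}(p)\le0.1$ for every model of entropy at least $h$.

### 2.3 Correlated Sampling

RBC generates bits through the correlated binary sampling channel (CBSC) of Christ and Gunn (2024). Given a key bit $Y_i$, this channel draws $X_i$ with

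$$
\mathbb P[X_i=b\mid Y_i,X_{1:i-1}]=p(b\mid X_{1:i-1})+a_i\,\tilde b\,\tilde Y_i. \tag{1}
$$

In the *position-keyed* sampler, $Y_1,\dots,Y_n$ are independent uniform bits, and the output has law exactly $p$. Each product $\tilde X_i\tilde Y_i$ has mean $2a_i$ given the past. By Azuma's inequality, thresholding their sum is reliable with $O(\gamma^{-2})$ unedited tokens. Flipping each bit with a fixed probability below $1/2$ only changes the constant.

## 3 Hidden Fork Construction

### 3.1 Simple Construction

Let $k=\lfloor n/L\rfloor$, and take $k$ pairs $(x_j^0,x_j^1)$ of distinct words of length $L$. Label each pair so that $x_j^b$ has the bit $b$ where the two words first differ. The associated *pair model* outputs

$$
x_1^{b_1}\cdots x_k^{b_k}\,0^{\,n-kL}
$$

for independent uniform bits $b_1,\dots,b_k$. Each block has one *branching position*, where $q_i=1/2$. All other tokens are forced, so the entropy is $k/n$.

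If the two words in each pair have trace laws within $\varepsilon$, then detection needs $\Omega(1/\varepsilon)$ blocks. The trace reconstruction lower bound of OpenAI (2026) supplies pairs with $\varepsilon=L^{-\Omega(\log\log L)}$ for fixed $\delta$. However, the upper bound of Burudgunte et al. (2026) shows that every pair has $\varepsilon\ge\exp(-(\log L)^{O(1)})$.

### 3.2 Full Construction

A next-token sampler chooses its branch before it sees how either branch continues. We can therefore draw the continuations at random and compare two mixtures. The difficulty is that the prefix must be common to both mixtures, and the next bit must always differ.

**Definition 3.1.** An *$(L,w,\varepsilon)$-fork* is a pair of distributions $\pi_0,\pi_1$ on $\{0,1\}^L$ with two properties.

1. There are fixed words $u,v_0,v_1$, where $v_b$ starts with $b$ and has length at least $w$, such that every word in the support of $\pi_b$ starts with $uv_b$.
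2. $\mathrm{TV}(\mu_{\pi_0},\mu_{\pi_1})\le\varepsilon$.

Our hard model is the pair model whose pairs are drawn independently from $\pi_0\otimes\pi_1$ and then fixed. One can think of these pairs as the prompt. To build the fork we use

$$
u=(01)^m,\qquad v_0=A:=(01)^w,\qquad v_1=B:=1(01)^{w-1}.
$$

Since $A=0B$, an occurrence of $B$ is a defect in an alternating string. The sampler decides whether the first defect comes immediately after $u$.

The channel obscures this decision in two ways. Deleting whole periods blurs the position of a defect. Deleting single zeros creates spurious defects, which conceal which true defect came first. We turn each effect into a polynomial approximation, and obtain $\pi_0,\pi_1$ by duality.

## 4 Theoretical Results

All proofs are in Appendix B. We begin with the existence of forks.

**Theorem 4.1 (Hidden forks).** *Let $\delta\in(0,1)$, and let $d,w,L$ be positive integers with $L\ge2^{46}w^2d^9/\delta^4$. Then an $(L,w,21\cdot2^{-d})$-fork exists.*

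In particular, no single test on a trace reads the bit after $u$ with advantage above $21\cdot 2^{-d}$ for all continuations. Our main result follows by concatenating forks.

**Theorem 4.2 (Length lower bound).** *Let $\delta\in(0,1)$ and $1/n\le h\le1/2$. For every scheme with lookahead $w$, there is a model $p$ of entropy at least $h$ such that*

$$
\mathrm{pow}(p)\le\mathrm{fp}(p)+21\,n\exp\left(-\frac1{60}\Big(\frac{\delta^4}{hw^2}\Big)^{1/9}\right). \tag{2}
$$

*This remains true if the detector receives a separate trace for each block of $\lfloor1/(2h)\rfloor$ tokens. Consequently, a scheme that is reliable at entropy $h\le 1/2$ must have*

$$
n\ge\frac1{27}\exp\left(\frac1{60}\Big(\frac{\delta^4}{hw^2}\Big)^{1/9}\right).
$$

For next-token schemes, reliability therefore requires $h\ge\delta^4/(60\ln(27n))^9$. For fixed $\delta$, the length remains stretched-exponential with lookahead $w\le h^{-1/2+c}$. The construction also limits the codes themselves.

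**Corollary 4.3 (Pseudorandom codes).** *Let a key $K$ and a codeword $Y\in\{0,1\}^n$ have any joint law. Suppose that a decoder holding $K$ accepts each fixed word with probability at most $\alpha$. Suppose also that circuits of size $Cn$ distinguish $Y$ from a uniform word with advantage at most $\zeta$. Then for $1/(4n)\le\tau\le1/8$, there is a key-independent map $\mathcal E$, changing at most $(1/2-\tau)n$ bits, such that a trace of $\mathcal E(Y)$ is accepted with probability at most*

$$
\alpha+\zeta+e^{-2\tau^2n}+21\,n\exp\left(-\frac1{60}\Big(\frac{\delta^4}{4\tau}\Big)^{1/9}\right).
$$

This is the combination of errors in the reduction of Mazor et al. (2026). The corollary does not exclude a constant margin $\tau$. For fixed $\delta$ and large $n$, it does exclude $\tau=c\,\delta^4/\log^9n$. Without deletions, a random codeword stored in the key tolerates any $\tau\gg n^{-1/2}$.

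Next we show that the form of our lower bound is correct when boundaries are revealed.

**Theorem 4.4 (Known boundaries).** *Let $\delta\in(0,1)$, $\alpha\in(0,1/2]$ and $L\ge2$, and let $n$ be a multiple of $L$. Use the position-keyed sampler, and give the detector a separate trace for each block of $L$ tokens. There is a constant $C_\delta$ such that $\mathrm{fp}(p)\le\alpha$ and $\mathrm{pow}(p)\ge1-\alpha$ can be achieved in each of the following cases.*

*(a) By one detector, for all models of entropy at least $h$, if*

$$
n\ge\exp(C_\delta L^{1/3}\log L)\,\gamma^{-2}\log(1/\alpha).
$$

*(b) By a detector that knows $p$, for any pair model $p$ with block length $L$, if*

$$
n\ge\exp(C_\delta\log^CL)\log(1/\alpha).
$$

Take $L=\lfloor1/(2h)\rfloor$ and fix $\delta$. With known boundaries, the optimal length for next-token schemes is then $\exp(h^{-\Theta(1)})$, with an exponent between $1/9$ and $1/3+o(1)$. On our hard instances, knowledge of the model reduces it to a quasipolynomial.

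Finally, we analyze a sliding window as in RBC, with no boundary information. The key is a uniformly random function $K:\{0,1\}^s\to\{0,1\}$.

> **Algorithm 1: Masked sliding-window watermark**
>
> **Generation.** For $i>s$, the context of position $i$ is $V_i=X_{i-s:i-1}$. Call $i$ *fresh* if $i>s$ and no earlier position has the same context. At fresh positions, sample from (1) with $Y_i=K(V_i)$. Elsewhere, sample from the model.
>
> **Detection.** For each $v\in\{0,1\}^s$ that occurs in the received text followed by a symbol, let $b(v)$ be the symbol after its first occurrence. Accept if $T:=\sum_v\tilde b(v)\tilde K(v)\ge\gamma n/4$.

**Theorem 4.5 (Small deletion rates).** *Let $n\ge3$ and $s=\lceil64\log_2n/\gamma\rceil$. Suppose that*

$$
\gamma n\ge48(s+1)\ln n\qquad\text{and}\qquad\delta\le\frac1{16(s+1)}.
$$

*Then for every model $p$ of entropy at least $h$, the output of Algorithm 1 has law exactly $p$, with $\mathrm{fp}(p)\le1/n$ and $\mathrm{pow}(p)\ge1-4/n$.*

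Thus $O(h^{-2}\log^4(1/h))$ tokens suffice when $\delta\le ch/\log^2(1/h)$. By Theorem 4.2, no next-token scheme achieves polynomial length once $\delta\ge h^{1/4}\log^3(1/h)$. The largest deletion rate that such schemes can tolerate at polynomial length is therefore $h^{\Theta(1)}$.

## 5 Discussion

No choice of code, window or detector gives RBC a polynomial-length guarantee at a constant deletion rate from entropy alone. Among samplers that stay in the support of the model, such a guarantee needs further assumptions on the text, long lookahead, or a detector with information about the model.

The lower bound is asymptotic. Its constants are large and its hard texts are highly repetitive, so it does not conflict with experiments on natural language. We have not closed the gap between the exponents $1/9$ and $1/3$, or between the deletion rates $h$ and $h^{1/4}$. We also give no upper bound for fixed $\delta$ and arbitrarily small $h$ when boundaries are unknown.

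## A Further Related Work

**Robustness and its limits.** Golowich and Moitra (2024) tolerate many adversarial edits, given a large alphabet and high entropy. Li et al. (2026) give a positive attribution rate under random deletions when $(1-\delta)h>H(\delta)$, with a decoder that calls the model. Lattimore (2026) proves lower bounds for sequential model-agnostic watermarks with i.i.d. next-token distributions and no deletions. Francati et al. (2025) and Dehmel and Li (2026) bound the fraction of tampering that keyed codes can withstand. To our knowledge, no stretched-exponential length bound was known for random deletions.

**Deletion channel lower bounds.** Defects in an alternating string underlie the bounds of Holden and Lyons (2018) and Chase (2019). For pairs of strings, stretched-exponential bounds are known against mean-based tests (De et al., 2017; Nazarov and Peres, 2017) and local tests (Chen et al., 2024). Theorem 4.1 holds against all tests.

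Ban et al. (2019) construct nearly indistinguishable mixtures of shifts, and Rivkin et al. (2025) construct nearly indistinguishable product distributions. These are the closest precedents. They do not force the two supports onto opposite sides of one branching position, which is the constraint that watermarking imposes.

**Techniques.** We use Markov's inequality as in Nisan and Szegedy (1994). The spurious-defect step is modeled on lower bounds for noisy population recovery (Polyanskiy et al., 2017; De et al., 2020). The doubling iteration is inspired by Beigel (1994).

Theorem 4.4(a) adapts the generating function argument of De et al. (2017) and Nazarov and Peres (2017). Algorithm 1 skips repeated contexts as in Hu et al. (2024). Its analysis uses the observation of Christ, Gunn and Zamir (2024) that high-entropy contexts rarely repeat.

## B Proofs

### B.1 Auxiliary Lemmas

For finitely supported signed measures on words, define

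$$
(\mu\nu)(z)=\sum_{z=z'z''}\mu(z')\nu(z''),\qquad\|\mu\|=\sum_z|\mu(z)|.
$$

This product is associative, and its identity $\mathbf 1$ is the point mass at the empty word. We have $\|\mu\nu\|\le\|\mu\|\|\nu\|$ and $\mu_{xy}=\mu_x\mu_y$.

We use Markov's inequality for polynomials: a real polynomial $P$ of degree at most $d$ satisfies

$$
\max_{[0,t]}|P'|\le\frac{2d^2}{t}\max_{[0,t]}|P|. \tag{3}
$$

**Lemma B.1.** *Let $\mu,\nu,\rho_0,\dots,\rho_M$ be probability measures on words, with $\mu\ge\theta\nu$ pointwise for some $\theta>0$. For $J\subseteq[M]$, let $\Pi_J=\rho_0\lambda_1\rho_1\cdots\lambda_M\rho_M$, where $\lambda_i=\nu-\mu$ for $i\in J$ and $\lambda_i=\mu$ otherwise. Then*

$$
\Big\|\sum_{|J|=j}\Pi_J\Big\|\le\binom Mj^{1/2}\theta^{-j/2}.
$$

*Proof.* Draw independent words $Z_1,\dots,Z_M$ from $\mu$, and independently one word from each $\rho_i$. The variables $\xi_i=\nu(Z_i)/\mu(Z_i)-1$ are independent, with mean zero and variance at most $1/\theta$.

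Weight the joint law of all these words by $\Xi=\sum_{|J|=j}\prod_{i\in J}\xi_i$, and concatenate them in order. The resulting signed measure is $\sum_{|J|=j}\Pi_J$, so its norm is at most $\mathbb E|\Xi|$. The summands of $\Xi$ are orthogonal, which gives $\mathbb E\,\Xi^2\le\binom Mj\theta^{-j}$. ∎

**Lemma B.2.** *If $x$ has length at most two, then for all $m\ge1$ and $j\ge0$,*

$$
\|\mu_x^m(\mu_x-\mathbf 1)^j\|\le\sqrt{j!}\,(\delta\sqrt m)^{-j}.
$$

*Proof.* We have $\mu_x\ge\delta^2\mathbf 1$. Apply Lemma B.1 with $\mu=\mu_x$, $M=m+j$ and $\nu=\rho_i=\mathbf 1$. All $\binom{m+j}j$ summands equal $\mu_x^m(\mathbf 1-\mu_x)^j$, so this measure has norm at most $\binom{m+j}j^{-1/2}\delta^{-j}$. Finally, $\binom{m+j}j\ge m^j/j!$. ∎

**Lemma B.3.** *If $a,b\ge0$ and $a+b\le\sqrt d/4$, then $\sum_{i+j>d}a^ib^j/\sqrt{i!\,j!}\le2^{-d}$.*

*Proof.* For $i+j=l$ we have $1/\sqrt{i!\,j!}\le\binom li/\sqrt{l!}$. These terms therefore sum to at most $(a+b)^l/\sqrt{l!}$. Since $l!\ge(l/e)^l$, this is at most $(\sqrt e/4)^l\le2^{-l}$ when $l>d$. Sum over $l$. ∎

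### B.2 Proof of Theorem 4.1

**Parameters.** Set $\eta=2^{-d}$ and

$$
G=\Big\lceil\frac{2^{14}d^3}{\delta}\Big\rceil,\qquad R=16d^2G,\qquad m=\Big\lceil\frac{16w^2R^2}{d\delta^2}\Big\rceil,\qquad\sigma=\delta\sqrt m.
$$

Then $R\le2^{19}d^5/\delta$ and $m\le2^{43}w^2d^9/\delta^4$. These choices give

$$
L\ge6m,\qquad w(1+dR)\le m,\qquad\frac{wR}\sigma\le\frac{\sqrt d}4,\qquad G\le\sigma. \tag{4}
$$

Let $u,A,B$ be as in Section 3.2. Let $\mathcal X_0$ and $\mathcal X_1$ be the sets of words of length $L$ that start with $uA$ and $uB$, respectively. Let $\varepsilon$ be the minimum of $\mathrm{TV}(\mu_{\pi_0},\mu_{\pi_1})$ over distributions $\pi_b$ on $\mathcal X_b$. We must show that $\varepsilon\le21\eta$.

**Duality.** By the minimax theorem, there is a function $f$ from words to $[0,1]$ with

$$
\min_{x\in\mathcal X_1}\mathbb E_{\mu_x}f-\max_{x\in\mathcal X_0}\mathbb E_{\mu_x}f=\varepsilon.
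$$

Let $f_0\in[0,1]$ be the maximum in this display, and define $F(\nu)=\sum_z\nu(z)(f(z)-f_0)$. Then $F$ is linear and $|F(\nu)|\le\|\nu\|$. Moreover, $F(\mu_x)\ge\varepsilon$ on $\mathcal X_1$, and $F(\mu_x)\le0$ on $\mathcal X_0$.

For $1\le r\le1+dR$, let $\mathcal W_r$ consist of the sequences of at most $r$ letters from $\{A,B\}$ that contain at least one $B$. For $y\in\mathcal W_r$, let $x(y)$ be the binary word $uy$ padded with zeros to length $L$. By (4), the padding has at least $2m$ zeros. Write

$$
\Psi(y)=F(\mu_{x(y)}),\qquad N_r=\max_{y\in\mathcal W_r}|\Psi(y)|\le1.
$$

Note that $N_1=\Psi(B)\ge\varepsilon$. We will prove that

$$
N_r\le\tfrac12N_{r+R}+10\eta\qquad\text{whenever }r+R\le1+dR. \tag{5}
$$

Applying (5) $d$ times gives $\varepsilon\le N_1\le2^{-d}+20\eta=21\eta$, as required. To prove (5), fix $y\in\mathcal W_r$.

**Case 1: the first defect is early.** Suppose that $y=A^{\ell_0}By'$ with $0\le\ell_0<G$. For integers $0\le\ell\le R$, define $g(\ell)=\Psi(A^\ell By')$. Then $|g(\ell)|\le N_{r+R}$. Also $g(0)\ge0$, while $g(\ell)\le0$ for $\ell\ge1$. With $\ell_1=\max(\ell_0,1)\le G$, it follows that

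$$
|\Psi(y)|=|g(\ell_0)|\le g(0)-g(\ell_1). \tag{6}
$$

We approximate $g$ by a polynomial. Since the padding has at least $2m$ zeros when $\ell=R$, there is a word $v$, independent of $\ell$, with

$$
x(A^\ell By')=(01)^{m+w\ell}\,v\,(00)^{m+w(R-\ell)}.
$$

The binomial theorem gives

$$
g(\ell)=\sum_{i,j\ge0}\binom{w\ell}i\binom{w(R-\ell)}j\,F\Big(\mu_{01}^m(\mu_{01}-\mathbf 1)^i\,\mu_v\,\mu_{00}^m(\mu_{00}-\mathbf 1)^j\Big).
$$

By Lemma B.2, the $(i,j)$ term has absolute value at most

$$
\frac{(w\ell/\sigma)^i\,(w(R-\ell)/\sigma)^j}{\sqrt{i!\,j!}}.
$$

The terms with $i+j\le d$ form a polynomial $P(\ell)$ of degree at most $d$. By (4) and Lemma B.3, $|P-g|\le\eta$ on $\{0,\dots,R\}$.

Let $P_*=\max_{[0,R]}|P|$. Every point of $[0,R]$ is within $1/2$ of an integer in that interval, so (3) gives $P_*\le N_{r+R}+\eta+d^2P_*/R$. Hence $P_*\le2(N_{r+R}+\eta)$. Using (6) and then (3) again,

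$$
|\Psi(y)|\le\frac{2d^2G}R\,P_*+2\eta\le\tfrac14N_{r+R}+3\eta. \tag{7}
$$

**Case 2: the first defect is late.** Suppose that $y=A^Gy'$. For $S\subseteq[G]$, let $W_S$ be the sequence of $G$ letters with $B$ at the positions in $S$ and $A$ elsewhere. Define

$$
\phi(t)=\sum_{S\subseteq[G]}t^{|S|}(1-t)^{G-|S|}\,\Psi(W_Sy').
$$

Every $W_Sy'$ lies in $\mathcal W_r$. Thus $|\phi|\le N_r$ on $[0,1]$, and $\phi(0)=\Psi(y)$. Case 1 applies to $W_Sy'$ whenever $S\neq\emptyset$. At $t_0=2/G$, the empty set has weight at most $e^{-2}$, so

$$
|\phi(t_0)|\le e^{-2}N_r+\tfrac14N_{r+R}+3\eta. \tag{8}
$$

We next approximate $\phi$ by a polynomial of degree at most $d$. Replacing an $A$ by a $B$ adds one zero to the padding. Hence $x(W_Sy')=u\,W_S\,v\,0^{m+|S|}$ for a word $v$ independent of $S$.

Let $\mu_0$ be the trace law of the word $0$. Substitute $\mu_0^{|S|}=\sum_{I\subseteq S}(\mu_0-\mathbf 1)^{|I|}$ into $\phi$, and sum over $S\supseteq I$ for each $I$. A position in $I$ then contributes the factor $t\mu_B$. Every other position contributes $\mu_A+t(\mu_B-\mu_A)$. Expanding these factors yields

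$$
\phi(t)=\sum_{\substack{I,J\subseteq[G]\\ I\cap J=\emptyset}}t^{|I|+|J|}\,F\Big(\mu_u\,\Pi_{I,J}\,\mu_v\,\mu_0^m(\mu_0-\mathbf 1)^{|I|}\Big).
$$

Here $\Pi_{I,J}$ is the ordered product with $\mu_B$ at positions in $I$, with $\mu_B-\mu_A$ at positions in $J$, and with $\mu_A$ elsewhere.

Since $A=0B$, we have $\mu_A\ge\delta\mu_B$. For fixed $I$, apply Lemma B.1, absorbing the factors in $I$ into the measures $\rho_i$. This gives

$$
\Big\|\sum_{J\subseteq[G]\setminus I,\ |J|=j}\Pi_{I,J}\Big\|\le\frac{(G/\delta)^{j/2}}{\sqrt{j!}}.
$$

There are at most $G^i/i!$ sets $I$ of size $i$. By Lemma B.2, for $t\ge0$ the total contribution of the terms with $|I|=i$ and $|J|=j$ has absolute value at most

$$
\frac{(tG/\sigma)^i\,\big(t\sqrt{G/\delta}\big)^j}{\sqrt{i!\,j!}}.
$$

Let $t_1=\frac18\sqrt{d\delta/G}\le1$. Since $G/\sigma\le1\le\sqrt{G/\delta}$, we have $tG/\sigma+t\sqrt{G/\delta}\le\sqrt d/4$ for $t\in[0,t_1]$. Let $Q$ be the truncation of $\phi$ at degree $d$. Lemma B.3 shows that $|Q-\phi|\le\eta$ on $[0,t_1]$, and clearly $Q(0)=\phi(0)$.

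Our choice of $G$ ensures that

$$
\frac{2d^2t_0}{t_1}=32\sqrt{\frac{d^3}{G\delta}}\le\frac14,
$$

and in particular $t_0\le t_1$. Applying (3) to $Q$ on $[0,t_1]$ gives

$$
|\phi(0)-\phi(t_0)|\le\tfrac14(N_r+\eta)+\eta.
$$

Together with (8) and $e^{-2}<1/4$, this shows that

$$
|\Psi(y)|\le\tfrac12N_r+\tfrac14N_{r+R}+5\eta. \tag{9}
$$

By (7), inequality (9) also holds in Case 1. Maximizing over $y\in\mathcal W_r$ and rearranging proves (5). ∎

### B.3 Proof of Theorem 4.2

Let $\kappa=(\delta^4/(hw^2))^{1/9}$ and $d=\lfloor\kappa/41\rfloor$. If $d=0$, the error term in (2) exceeds one and the uniform model suffices. Otherwise, let $L=\lfloor1/(2h)\rfloor\ge1/(4h)$. Since $41^9\ge2^{48}$, Theorem 4.1 provides an $(L,w,\varepsilon)$-fork with

$$
\varepsilon=21\cdot2^{-d}\le42\,e^{-\kappa/60}.
$$

Draw a pair model $p$ as in Section 3.2, independently of the key. It has $k=\lfloor n/L\rfloor\ge n/(2L)\ge hn$ blocks, so its entropy is at least $h$. The sampler stays in the support, so it outputs $x_j^{b_j}$ in block $j$ for some bit $b_j$. Let $Z_j$ be the trace of this block.

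When the sampler chooses $b_j$, its lookahead reaches at most $w-1$ tokens past the branching position. The law of the text up to that point is determined by the first $j-1$ pairs and the fixed words $u,v_0,v_1$. Therefore $b_j$ is a function of the key, the sampler's coins and the first $j-1$ pairs.

Condition on these variables and on $Z_1,\dots,Z_{j-1}$. The $j$th pair is independent of all of them, so $Z_j$ has conditional law $\mu_{\pi_{b_j}}$. This law is within $\varepsilon/2$ of $\bar\mu=(\mu_{\pi_0}+\mu_{\pi_1})/2$. By convexity, the same bound holds when we condition only on $K,Z_1,\dots,Z_{j-1}$. Coupling the blocks one at a time gives

$$
\mathrm{TV}\big(\mathrm{Law}(K,Z_1,\dots,Z_k),\ \mathrm{Law}(K)\otimes\bar\mu^{\otimes k}\big)\le k\varepsilon/2.
$$

For unwatermarked text, averaged over the draw of $p$, the joint law is exactly $\mathrm{Law}(K)\otimes\bar\mu^{\otimes k}$. The trace of the final $n-kL$ zeros is independent of everything else and has the same law in both cases. Hence every detector, even one that sees the blocks separately, satisfies

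$$
\mathbb E_p[\mathrm{pow}(p)-\mathrm{fp}(p)]\le k\varepsilon/2\le21\,n\,e^{-\kappa/60}.
$$

Some model attains at most this average, which proves (2).

For the last claim, a reliable scheme must have $n\ge1/h$. Otherwise the uniform distribution on two words has entropy at least $h$, and for that model $\mathrm{pow}\le2\,\mathrm{fp}$. So (2) applies, and gives $0.8\le21\,n\,e^{-\kappa/60}$. ∎

### B.4 Proof of Corollary 4.3

We may assume that the claimed bound is below one. Consider the next-token scheme that draws $Y$ given $K$, feeds its bits into (1), and uses the decoder as its detector. Apply the preceding proof with $h=4\tau$ and $w=1$. It gives a pair model $p$ with $k\ge4\tau n$ blocks that satisfies (2). By assumption, $\mathrm{fp}(p)\le\alpha$.

On this model, the output $X(Y)$ copies $Y$ at the $k$ branching positions and is determined by those bits. Define $\mathcal E(Y)=X(Y)$ if the two words differ in at most $(1/2-\tau)n$ positions, and $\mathcal E(Y)=Y$ otherwise.

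For uniform $Y$, the number of differences is $\mathrm{Binomial}(n-k,1/2)$, whose mean is at most $(1/2-2\tau)n$. By Hoeffding's inequality, it exceeds $(1/2-\tau)n$ with probability at most $e^{-2\tau^2n}$. A circuit of size $O(n)$ with $p$ hard-wired decides this event. For the actual codeword, therefore, $\mathcal E(Y)\neq X(Y)$ with probability at most $\zeta+e^{-2\tau^2n}$. Adding this to (2) completes the proof. ∎

### B.5 Proof of Theorem 4.4

**Part (a).** For $y\in\mathbb R^L$, delete its coordinates independently with probability $\delta$, pad with zeros to length $L$, and take the expectation. Call the result $\Phi y$. The map $\Phi$ is linear. The number of survivors before coordinate $j$ is binomial, so

$$
\sum_l(\Phi y)_l\,\omega^{l-1}=(1-\delta)\sum_jy_jz^{j-1},\qquad z=\delta+(1-\delta)\omega. \tag{10}
$$

Let $\mathcal C_i$ be the convex set of $y\in[-1,1]^L$ with $y_i=1$ and $y_j=0$ for $j<i$. For $y\in\mathcal C_i$, the polynomial $P(z)=\sum_{j\ge i}y_jz^{j-i}$ has $P(0)=1$, and $|P|\le L$ on the unit circle.

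Let $r=\lceil L^{1/3}\rceil$. The product of $P(\xi z)$ over all $r$th roots of unity $\xi$ equals one at the origin. By the maximum principle, it has modulus at least one somewhere on the unit circle. Hence $|P(z)|\ge L^{-r}$ at some $z$ with $|z|=1$ and $|\arg z|\le\pi/r$. The corresponding $\omega$ satisfies

$$
1\le|\omega|^2\le1+\frac{\pi^2}{r^2(1-\delta)^2}.
$$

By (10), $\|\Phi y\|_1\ge(1-\delta)L^{-r}|\omega|^{-L}\ge1/\Lambda$, for some $\Lambda=\exp(O_\delta(L^{1/3}\log L))\ge1$ independent of $i$ and $y$. The minimax theorem now gives vectors $g_i\in[-\Lambda,\Lambda]^L$ such that

$$
\langle g_i,\Phi y\rangle\ge1\qquad\text{for all }y\in\mathcal C_i. \tag{11}
$$

Index positions by their block $j$ and offset $i$. Let $\tilde Z_j$ be the trace of block $j$, written in signs and padded with zeros. The detector accepts when

$$
T=\sum_jT_j\ge\gamma n,\qquad\text{where }T_j=\sum_{i=1}^L\tilde Y_{j,i}\,\langle g_i,\tilde Z_j\rangle.
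$$

For text independent of the key, Hoeffding's inequality bounds the acceptance probability by $\exp(-\gamma^2n/(2L^2\Lambda^2))$.

For watermarked text, let $\tilde X_j$ be the sign vector of block $j$. Condition on all tokens and key bits before position $(j,i)$, and on the deletions in earlier blocks. Consider the conditional mean of the vector $\tilde Y_{j,i}\tilde X_j$.

Its coordinates before $i$ vanish, and by (1) its $i$th coordinate is $2a_{j,i}$. Later tokens depend on $Y_{j,i}$ only through $X_{j,i}$. So each later coordinate has the form $a_{j,i}(\psi(1)-\psi(0))$ with $|\psi|\le1$. The conditional mean therefore lies in $2a_{j,i}\,\mathcal C_i$.

By (11), $T_j-2\sum_ia_{j,i}$ has nonnegative mean given the earlier blocks. Its absolute value is at most $2L^2\Lambda$. Since $\sum_{j,i}a_{j,i}\ge\gamma n$, Azuma's inequality gives

$$
\mathbb P[T<\gamma n]\le\exp\big(-\gamma^2n/(8L^3\Lambda^2)\big).
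$$

Both errors are at most $\alpha$ for the stated $n$.

**Part (b).** Burudgunte et al. (2026, Theorem 43) prove that $N=\lceil\exp((1-\delta)^{-7/3}(\log_2L)^C)\rceil$ traces suffice to reconstruct any word of length $L$ with probability at least $2/3$. The trace laws of two distinct words are therefore at distance at least $1/(3N)$.

Let $f_j$ equal $1$ where $\mu_{x_j^1}>\mu_{x_j^0}$, and $-1$ elsewhere. Let $Y_j$ be the key bit at the $j$th branching position, so that the sampler outputs $x_j^{Y_j}$. The variables $\tilde Y_jf_j(Z_j)$ are independent signs. Their means are at least $1/(3N)$ for watermarked text, and zero for unwatermarked text. Thresholding their sum at $k/(6N)$ makes both errors at most $\exp(-k/(72N^2))$, where $k=n/L$. ∎

### B.6 Proof of Theorem 4.5

For $x$ in the support of $p$, give position $i$ the weight $\beta_i=a_i/p(x_i\mid x_{1:i-1})\in[a_i,1]$. The total weight $\Sigma=\sum_i\beta_i$ is at least $\gamma n$. Considering the likelier and the less likely symbol separately shows that

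$$
p(x_i\mid x_{1:i-1})\le\frac1{1+\beta_i}\le2^{-\beta_i}. \tag{12}
$$

**The key given the text.** By (1),

$$
\mathbb P[X=x\mid K]=p(x)\prod_{i\text{ fresh}}\big(1+\beta_i\tilde x_i\tilde K(V_i)\big).
$$

Fresh contexts are distinct, so averaging over $K$ shows that $X\sim p$. The same formula shows that the key bits are independent given $X$. For fresh $i$, the sign $\tilde K(V_i)$ has conditional mean $\beta_i\tilde X_i$. All other key signs have conditional mean zero.

Let $D$ be the deletion pattern and $Z$ the trace. Call $i>s$ *intact* if none of the positions $i-s,\dots,i$ is deleted. Call it *good* if, in addition, this occurrence of $V_i$ is the first one both in $X$ and in $Z$. A good position is fresh and has $b(V_i)=X_i$. Since $D$ is independent of $(K,X)$,

$$
\mathbb E[T\mid X,D]\ge\Sigma-2\sum_{i\text{ not good}}\beta_i. \tag{13}
$$

We bound the last sum in three parts.

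**Light positions.** Call $i>s$ *light* if $\sum_{j=i-s}^{i-1}\beta_j<3\log_2n$. Split $\{s+1,\dots,n\}$ into at most $n/s$ intervals of length at most $s$. In each interval, the context of the last light position covers all earlier light positions. The light positions in that interval thus have total weight at most $3\log_2n+1\le4\log_2n$. All light positions, together with the first $s$ positions, have weight at most

$$
\frac{4n\log_2n}s+s\le\frac{\gamma n}{16}+\frac{\gamma n}{48}\le\frac\Sigma8.
$$

**Positions that are not intact.** Their weight is at most $\sum_{j\text{ deleted}}\sum_{i=j}^{\min(j+s,n)}\beta_i$. Given $X$, this is a sum of independent variables in $[0,s+1]$, with mean at most $\delta(s+1)\Sigma\le\Sigma/16$. By the Chernoff bound, it exceeds $\Sigma/8$ with probability at most $\exp(-\Sigma/(48(s+1)))\le1/n$.

**Repeated contexts.** Fix $D$ and an intact position $i$, and condition on $X_{1:i-s-1}$. If $V_i$ also occurs $t\ge1$ places earlier in $X$, then each of its symbols equals the symbol $t$ places before it. This determines $V_i$, even if the two occurrences overlap. The same argument applies in $Z$.

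Thus at most $2n$ values of $V_i$ prevent $i$ from being good. By (12), each such value for which $i$ is not light has conditional probability at most $n^{-3}$. A union bound over $i$ shows that, except with probability $2/n$, every intact position that is not light is good.

**Conclusion.** With probability at least $1-3/n$, the positions that are not good have weight at most $\Sigma/4$. On that event, (13) gives $\mathbb E[T\mid X,D]\ge\gamma n/2$.

Given $X$ and $D$, the statistic $T$ is a sum of at most $n$ independent signs. By Hoeffding's inequality, it then falls below $\gamma n/4$ with probability at most $\exp(-\gamma^2n/32)$. This is at most $1/n$ by the hypotheses on $n$ and $s$. Hence $\mathrm{pow}(p)\ge1-4/n$.

For text independent of the key, the signs are uniform, and the same inequality gives $\mathrm{fp}(p)\le1/n$. ∎
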